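# Dominant frequencies and channel width of graph framelet gradient flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep linear graph neural network that follows the gradient flow of an energy keeps only the graph frequencies at which that energy is lowest. We ask which sets of frequencies the generalized framelet energy of Han, Shi, Shao and Gao can keep, and how many channels this takes. We show that, with the Haar filter, any $k$ prescribed frequencies and no others can be kept with $O(\sqrt k)$ channels, and that this order is optimal. Framelet convolution needs $\Omega(k)$ channels, and so does the generalized energy when its weight matrices share an eigenbasis. The generalized energy is therefore quadratically more expressive, in this sense, than the convolution it extends. We also show that the gain disappears for polynomial and sigmoid filters, and that it necessarily comes with slow convergence in depth.

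## 1 Introduction

Many graph neural networks (GNNs) can be read as discretized gradient flows, so that their behavior at large depth is governed by an energy [4]. In this framework a model is low-frequency-dominant (LFD) if its normalized features approach the kernel of the graph Laplacian, and high-frequency-dominant (HFD) if they approach the top eigenspace. Graph framelets [5, 18] split a signal into frequency bands, and framelet convolution [2] gives each band its own weight matrix.

Han, Shi, Shao and Gao [7] proved that framelet convolution can be LFD or HFD. They also introduced a generalized framelet energy, whose discretized gradient flow, GradF-UFG, contains framelet convolution and its energy-enhanced variant EE-UFG. They argue that this larger model is more flexible and allows effects other than smoothing and separating. Their frequency analysis, however, is confined to weight matrices with a common eigenbasis, for which the channels decouple.

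This paper measures that flexibility by the following question. *Which sets of frequencies can survive at infinite depth, and how many channels are needed to keep $k$ of them?* A model with $c$ channels has order $c^2$ parameters, while $c$ decoupled channels can single out only order $c$ frequencies. The issue is whether the remaining parameters can be put to use. Our contributions are as follows.

- For framelet convolution they cannot. With any fixed number of Haar scales, it keeps either every frequency of a graph or only $O(c)$ of them. The same holds for one-scale EE-UFG (Theorem 1). With one scale, selecting $k$ frequencies in $(1,2)$ takes exactly $k$ channels (Theorem 2).

- For GradF-UFG they can. Every set of $k$ frequencies in $[0,2]$ is selected by some model with $O(\sqrt k)$ channels. The constant is absolute, two Haar bands suffice, and the weights do not depend on the graph (Theorem 3). The order $\sqrt k$ is optimal, and commuting weights cannot reach it (Proposition 1).

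- The gain is not a consequence of parameter counting, since it fails for the same energy with polynomial or sigmoid filters (Proposition 2). It also forces the unwanted frequencies to decay very slowly (Proposition 3).

**Organization.** Section 2 reviews related work and Section 3 defines dominant frequencies. Section 4 treats framelet convolution. Section 5 proves the main theorem for the generalized energy. Section 6 examines the roles of the filter and of depth.

## 2 Related works

**Frequency dominance in GNNs.** The notions LFD and HFD are due to Di Giovanni et al. [4]. Following [7], they have been applied to $p$-Laplacian and curvature-based framelet models [13, 14]. Maskey et al. [11] extend them to dominance of a single intermediate frequency, using fractional Laplacians. The closest result on several surviving signals is that of Roth and Liebig [12], who show that a sum of $d$ Kronecker products with suitable aggregation matrices can amplify independent signals in $d$ feature columns. That mechanism uses one channel per signal. Here the aggregation matrices are fixed and the number of prescribed frequencies is quadratic in the number of channels. We are not aware of an earlier superlinear construction, or of an earlier separation in width between GradF-UFG and framelet convolution.

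**Zeros, interpolation and matrix inequalities.** Quadratic zero bounds for exponential polynomials are classical [15], so the count in Proposition 1 is included only for completeness. Hermite–Padé approximation produces scalar functions with that many zeros; see [3] for related estimates on the exponential curve. Our difficulty is that the zeros must belong to the *smallest eigenvalue* of a symmetric matrix function. Such matrix functions obey real-rootedness constraints [8], which we exploit in Section 4 together with Loewner's divided-difference matrices [10]. Our construction uses rational interpolation with prescribed poles [16] and Gaussian quadrature of Stieltjes functions [1]. The latter was used for semidefinite approximation in [6].

## 3 Preliminaries

**Graphs and Haar framelets.** Let $\mathcal G$ be an undirected graph on $n$ nodes, with normalized adjacency matrix $\widehat A$ and Laplacian $\widehat L=I-\widehat A$. Its set of distinct eigenvalues, or frequencies, is $\operatorname{spec}\mathcal G\subset[0,2]$. The largest is $\rho_L$, and $\Pi_\lambda$ is the spectral projector of $\lambda$.

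For $J\ge1$ scales put $z=\lambda/2^{J+2}$, so that $z\in[0,\frac14]$. The Haar framelet transforms are $\mathcal W_b=g_b(\widehat L)$, where
$$g_0(\lambda)=\prod_{i=0}^{J-1}\cos(2^iz),\qquad g_b(\lambda)=\sin(2^{b-1}z)\prod_{i=0}^{b-2}\cos(2^iz)\quad(1\le b\le J).$$
For $J=1,2$ these are the transforms in the proof of [7, Theorem 1]. We have $\sum_b g_b^2=1$, and each $g_b^2$ is a polynomial in $\sin^2z$ of degree at most $d=2^J-1$.

**The generalized energy.** For $H\in\mathbb R^{n\times c}$ and real symmetric $c\times c$ weights $\Omega_b,W_b$, the energy of [7] is
$$\mathcal E(H)=\frac12\sum_b\operatorname{tr}\Big((\mathcal W_bH)^\top\mathcal W_bH\,\Omega_b-(\mathcal W_bH)^\top\widehat A\,\mathcal W_bH\,W_b\Big).$$
GradF-UFG is the Euler scheme, with stepsize $\tau$, for $\dot H=-\nabla\mathcal E(H)$. The energy of framelet convolution is the case $\Omega_b=I$. That of EE-UFG is the case $\Omega_0=I+\epsilon W_0$ and $\Omega_b=I-\epsilon W_b$ for $b\ge1$ [7, Propositions 3 and 5].

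Define
$$S(\lambda)=\sum_b g_b(\lambda)^2\big(\Omega_b-(1-\lambda)W_b\big),$$
and let $\mu(\lambda)$ be the smallest eigenvalue of $S(\lambda)$.

**Definition 1.** The *dominant set* $D_{\mathcal G}$ is the set of minimizers of $\mu$ on $\operatorname{spec}\mathcal G$, and $\mu_*$ is the minimum value. The weights *select* a set $D$ if $D$ is the set of minimizers of $\mu$ on $[0,2]$.

If the weights select $D$, then $D_{\mathcal G}=D\cap\operatorname{spec}\mathcal G$ on every graph whose spectrum meets $D$.

**Lemma 1.** *For almost every $H(0)$, the normalized flow $H(t)/\|H(t)\|$ has a limit $H_\infty$, and $\Pi_\lambda H_\infty\ne0$ exactly for $\lambda\in D_{\mathcal G}$. The same holds for the Euler scheme if $\tau S\prec I$ on $\operatorname{spec}\mathcal G$.*

*Proof.* We have $\Pi_\lambda H(t)=\Pi_\lambda H(0)e^{-tS(\lambda)}$. Hence $e^{t\mu_*}H(t)\to\sum_{\lambda\in D_{\mathcal G}}\Pi_\lambda H(0)K_\lambda$, where $K_\lambda$ projects onto $\ker(S(\lambda)-\mu_*I)$. Each term is nonzero for almost every $H(0)$. For the Euler scheme, replace $e^{-tS}$ by powers of $I-\tau S\succ0$. ∎

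Thus LFD means $D_{\mathcal G}=\{0\}$, and HFD means $D_{\mathcal G}=\{\rho_L\}$.

**Remark 1.** A constant $S$ keeps every frequency and filters nothing, so upper bounds must assume $D_{\mathcal G}\ne\operatorname{spec}\mathcal G$. Under this assumption the entire function
$$f(\lambda)=\det\big(S(\lambda)-\mu_*I\big)\tag{1}$$
vanishes on $D_{\mathcal G}$ and is positive at some other frequency. It then suffices to count its zeros in $[0,2]$.

## 4 Dominant frequencies of framelet convolution

The first lemma turns real-rootedness into a linear bound on the number of zeros.

**Lemma 2.** *Let $x(\lambda)$ and $a(\lambda)$ be meromorphic on $\mathbb C$. Let $\Gamma\subset\mathbb C$ be a compact set without poles such that $x(\Gamma)$ is a real interval of positive length and $a$ takes no real value on $\Gamma$. Then there is a constant $C$ with the following property.*

*Let $p(x,a)$ be a polynomial of degree at most $N$ in each variable such that, for each $x\in x(\Gamma)$, the polynomial $p(x,\cdot)$ is zero or has only real roots. Then $f(\lambda)=p(x(\lambda),a(\lambda))$ vanishes identically or has at most $CN$ zeros in $[0,2]$.*

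*Proof.* Assume $p\ne0$. Scale $p$ so that the maximum of $|p|$ on $x(\Gamma)\times\{|a|\le1\}$ is $1$, attained at $(x(\lambda_0),a_0)$ with $\lambda_0\in\Gamma$. By compactness there is $\kappa\in(0,1)$ with $|a(\lambda)-\xi|\ge\kappa(1+|\xi|)$ for all $\lambda\in\Gamma$ and $\xi\in\mathbb R$. Factoring $p(x(\lambda_0),\cdot)$ and using $1+|\xi|\ge|a_0-\xi|$ gives $|f(\lambda_0)|\ge\kappa^N$.

Bernstein's growth inequality in each variable gives $|p(x,a)|\le\big(C_1(1+|x|)(1+|a|)\big)^N$ on $\mathbb C^2$. Choose $r$ with $[0,2]\cup\Gamma\subset\{|\lambda|\le r\}$. Let $u$ be a polynomial whose zeros are the poles of $x$ and $a$ in $|\lambda|\le5r$, with multiplicities added. Then $|u^Nf|\le C_2^N$ on that disc and $|(u^Nf)(\lambda_0)|\ge C_2^{-N}$, where $C_2$ is independent of $p$ and $N$. Jensen's formula on $|\lambda-\lambda_0|\le4r$ allows at most $2N\log_2C_2$ zeros in $|\lambda-\lambda_0|\le2r$, a disc containing $[0,2]$. ∎

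**Theorem 1.** *Suppose $D_{\mathcal G}\ne\operatorname{spec}\mathcal G$. For framelet convolution with $J$ scales, $|D_{\mathcal G}|\le C_Jc$. For EE-UFG with $J=1$ and $0<\epsilon<1$, $|D_{\mathcal G}|\le C_\epsilon c$. The constants are independent of the graph and of the matrices $W_b$.*

*Proof.* In each case we write $S=I-aW(x)$, where $W$ is a real symmetric matrix polynomial of degree at most $d$. Then (1) comes from
$$p(x,a)=\det\big((1-\mu_*)I-aW(x)\big).$$
For real $x$ this is a product of real affine functions of $a$. So Lemma 2 applies with $N=dc$ once we exhibit $\Gamma$.

**Framelet convolution.** Take $x=\sin^2z$, $a=1-\lambda$ and $\Gamma=\{it:1\le t\le2\}$.

**EE-UFG.** Take $W(x)=W_0+xW_1$ with
$$a=(1-\lambda-\epsilon)\cos^2z,\qquad x=\frac{1-\lambda+\epsilon}{1-\lambda-\epsilon}\tan^2z.$$
Near $\lambda=8\pi$ we have $x=u^2$ for a holomorphic local coordinate $u$ that is real on the real axis. Also $a'(8\pi)=-1$. For small $t_0>0$, the arc $\Gamma=\{u=it:t_0\le t\le2t_0\}$ therefore has $x$ real and $a$ nonreal. ∎

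**Remark 2.** For a large stepsize, such as $\tau=1$, the surviving frequencies are those that maximize the spectral radius of $I-\tau S$. They are zeros of one of two determinants of the form (1), so the bounds at most double.

With one scale, the width needed for selection can be found exactly.

**Theorem 2.** *If framelet convolution with $J=1$ selects a finite set $D$, then $c\ge|D\cap(0,2)|$. Every finite nonempty $D\subset(1,2)$ is selected by diagonal weights with $c=|D|$.*

*Proof.* Put $x=\sin^2z$, $W'=W_1-W_0$ and $W(x)=W_0+xW'$, so that $S=I-(1-\lambda)W(x)$. Let $\nu=1-\min_{[0,2]}\mu$. Then $(1-\lambda)W(x)\preceq\nu I$, and $\nu\ge0$ because $S(1)=I$.

If $\nu=0$, then $W(x(1))=0$. So $S-I$ is a scalar multiple of $W'$, and is singular either everywhere or only at $\lambda=1$. Hence $D=\{1\}$.

Now let $\nu>0$ and $y(x)=\nu/(1-\lambda(x))$. Let $\lambda_1,\dots,\lambda_k$ be the points of $D\cap(0,2)$, none of which is $1$, and put $x_i=x(\lambda_i)$. Choose unit vectors $\mathbf v_i$ with $W(x_i)\mathbf v_i=y(x_i)\mathbf v_i$. The function $y(x)-\mathbf v_i^\top W(x)\mathbf v_i$ vanishes at $x_i$ without changing sign, so $\mathbf v_i^\top W'\mathbf v_i=y'(x_i)$. Together with the symmetry of $W$, this gives
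$$\mathbf v_i^\top W'\mathbf v_j=\frac{8\nu\;\mathbf v_i^\top\mathbf v_j}{(1-\lambda_i)(1-\lambda_j)}\cdot\frac{z(x_i)-z(x_j)}{x_i-x_j},\tag{2}$$
where the last quotient means $z'(x_i)$ when $i=j$.

The function $z(x)=\arcsin\sqrt x$ is holomorphic off $\mathbb R\setminus(0,1)$ and grows logarithmically. Cauchy's formula yields
$$\frac{z(x_i)-z(x_j)}{x_i-x_j}=\frac1\pi\int_{\mathbb R\setminus[0,1]}\frac{\operatorname{Im}z(t+\mathrm i0)}{(t-x_i)(t-x_j)}\,dt,\qquad\operatorname{Im}z(t+\mathrm i0)>0.$$
This is the Gram matrix of linearly independent functions, so it is positive definite. The other factor in (2) is positive semidefinite with positive diagonal. By the Schur product theorem [9, §7.5], the $k\times k$ matrix (2) is positive definite. Its rank is at most $c$, so $k\le c$.

For the second claim take $\nu=1$. Where $1<\lambda\le2$, the function $y(x)$ is negative, increasing and strictly concave. Let the $i$-th diagonal entry of $W(x)$ be its tangent line at $x_i$. Then $(1-\lambda)W_{ii}(x)\le1$ on $(1,2]$, with equality only at $\lambda_i$. On $[0,1]$ the same expression is nonpositive. ∎

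## 5 Dominant frequencies of the generalized framelet energy

We now let the matrices $\Omega_b$ be free, and begin with the limit on what is possible.

**Proposition 1.** *If $D_{\mathcal G}\ne\operatorname{spec}\mathcal G$, then $|D_{\mathcal G}|\le2dc^2+(2d+1)c$. If moreover all weight matrices commute, then $|D_{\mathcal G}|\le(4d+1)c$. The same bounds hold for any finite selected set.*

*Proof.* Put $p=dc$. The function (1) has the form $\sum_{|l|\le p}f_l(z)e^{2ilz}$, with polynomials $f_l$ of degree at most $c$. Consider
$$\prod_{|l|\le p}(\partial_z-2il)=(\cos z)^{-2p-2}\,\big(\cos^2z\,\partial_z\big)^{2p+1}\,(\cos z)^{-2p}.$$
The two operators agree because both are monic of order $2p+1$ and annihilate $\cos^{2p}z\tan^jz$ for $0\le j\le2p$.

The left side lowers the degree of each nonconstant $f_l$ by exactly one. By the right side and Rolle's theorem, one application removes at most $2p+1$ zeros from $[0,\frac14]$. After at most $c$ applications we reach a nonzero trigonometric polynomial, which has at most $2p$ zeros there. So $f$ has at most $c(2p+1)+2p$ zeros.

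Commuting weights are simultaneously diagonalizable, and then $f$ is a product of $c$ functions covered by the case $c=1$. For a selected set, use $\min_{[0,2]}\mu$ in place of $\mu_*$. ∎

The rest of this section attains the quadratic order. We start from a positive semidefinite matrix function that is almost singular along the whole interval. We then perturb it so that it becomes singular exactly at the prescribed points. This requires solving order $m^2$ interpolation conditions with coefficients of size only $e^{O(m)}$.

### 5.1 Interpolation with poles on a lattice

Fix distinct $t_1,\dots,t_k\in(0,\frac14]$, where $k\ge0$. Let $m=\max(m_0,\lceil\sqrt k\rceil)$, where $m_0$ is a large absolute integer. All implied constants in the rest of this section are absolute. Put
$$\rho=\pi m,\qquad R=4\rho,\qquad w_l=(l-\tfrac12)\pi,\qquad\Lambda=\{a\pi\pm iw_l:a\in\mathbb Z,\ l\ge1\}.$$
The set $\Lambda$ is a shifted square lattice. Since $|\omega|^2\in\pi^2(\mathbb Z+\frac14)$ for $\omega\in\Lambda$,
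$$\operatorname{dist}\big(\{|z|=\pi p\},\Lambda\big)\ge\frac1{3p}\qquad(p=1,2,\dots).\tag{3}$$

Let $\mathcal F$ be the real vector space of functions that are meromorphic near the disc $|z|\le R$, real on the real axis, and have only simple poles, all in $\Lambda$. Its norm is
$$\|F\|=\max_{\mathcal K}|F|,\qquad\mathcal K=\Big\{|z|\le R:\operatorname{dist}(z,\Lambda)\ge\tfrac1{20m}\Big\}.$$
By (3), $\mathcal K$ contains the circles of radii $2\rho$, $3\rho$ and $R$. It also contains the circle of radius $1/(20m)$ around each lattice point in the disc. For holomorphic $F$, the norm is therefore the maximum over the disc.

Let $\Lambda_0=\Lambda\cap\{|z|<\rho\}$ and $N=|\Lambda_0|=\pi m^2+O(m)$. For large $m_0$ we have $N-2k\ge m^2$. Put
$$Z(z)=z^{N-2k}\prod_{i=1}^k(z-t_i)^2,$$
and write $F\equiv G$ if $(F-G)/Z$ is holomorphic near $[0,\frac14]$.

For $1\le l\le4m$ define
$$\alpha_l(z)=\frac1{\tan^2z+\tanh^2w_l}=\frac{\cos^2z\,\cosh^2w_l}{\sin(z-iw_l)\sin(z+iw_l)}.\tag{4}$$
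The poles of $\alpha_l$ are the points $a\pi\pm iw_l$. They are simple, with residues of modulus $\cosh^3w_l/(2\sinh w_l)\ge\frac12$. Each lattice point in the disc is a pole of exactly one $\alpha_l$, and $\|\alpha_l\|\le e^{O(m)}$.

Let $\mathcal Q$ be the space of tuples $q=(q_0,\dots,q_{4m})$ of real polynomials of degree at most $Km$, with $\|q\|=\max_l\|q_l\|$. Set
$$\mathcal Tq=q_0-\sum_{l=1}^{4m}\alpha_lq_l\in\mathcal F.$$

**Lemma 3.** *For a suitable absolute integer $K$, there is a linear map $\mathcal R:\mathcal F\to\mathcal Q$ with $\mathcal T\mathcal RF\equiv F$ and $\|\mathcal RF\|\le e^{O(m)}\|F\|$.*

*Proof.* **A balanced rational function.** Let $B(z)=Z(z)/\prod_{\omega\in\Lambda_0}(z-\omega)$. We claim that
$$|B|\le e^{O(m)}\ \text{ on }\mathcal K,\qquad|B|\ge e^{-O(m)}\ \text{ on }\mathcal K\cap\{|z|\ge\rho\}.\tag{5}$$

Fix $z\in\mathcal K$. The mean of $\log|z-w|$ over the square of side $\pi$ centered at $\omega$ differs from $\log|z-\omega|$ by $O(1/|z-\omega|)$. Summed over $\Lambda_0$, these errors are $O(m)$. The union of the squares differs from the disc $|w|\le\rho$ only inside the annulus $\big||w|-\rho\big|\le\pi$. The integral of $\big|\log(|z-w|/\rho)\big|$ over that annulus is also $O(m)$. The formula for the logarithmic potential of a disc now gives
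$$\sum_{\omega\in\Lambda_0}\log\frac{|z-\omega|}\rho=N\,V(|z|/\rho)+O(m),\qquad V(t)=\begin{cases}(t^2-1)/2,&t\le1,\\ \log t,&t\ge1.\end{cases}$$
With $t=|z|/\rho$ we also have $\log(|Z(z)|/\rho^N)\le N\log\max(t,\frac12)+O(m)$, with equality up to $O(m)$ when $t\ge1$. Since $V(t)\ge\log\max(t,\frac12)$, claim (5) follows.

**Moving singularities onto the lattice.** Let $F$ be holomorphic near $|z|\le3\rho$, real on the real axis, and bounded by $1$ on that disc. We show that
$$F\equiv\widetilde F\quad\text{for some }\widetilde F\in\mathcal F\text{ with }\|\widetilde F\|\le e^{O(m)}.\tag{6}$$

Let $G$ be the sum of the principal parts of $F/B$ at the zeros of $Z$, and put $\widetilde F=BG$. This rational function belongs to $\mathcal F$. For $|z|\ge3\rho$,
$$G(z)=\frac1{2\pi i}\oint_{|\zeta|=2\rho}\frac{F(\zeta)}{B(\zeta)}\frac{d\zeta}{z-\zeta},$$
so $|G|\le e^{O(m)}$ there by (5). The function $F/B-G$ is holomorphic on $|z|\le3\rho$, and the maximum principle bounds it by $e^{O(m)}$. On that disc, $\widetilde F=F-B\,(F/B-G)$. These facts and (5) prove (6).

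**Halving the residual.** Let $F\in\mathcal F$ with $\|F\|\le1$. Its residues have modulus at most $1$. For $l\ge1$, define $q_l$ by Lagrange interpolation at the $16m+2$ points $a\pi\pm iw_l$ with $|a|\le4m$. Prescribe the value $-\operatorname{Res}F/\operatorname{Res}\alpha_l$ at the points inside the disc $|z|\le R$, and $0$ at the others.

The data are symmetric under conjugation, so $q_l$ is real. On the disc, each Lagrange basis polynomial is at most $(O(m))^{16m+1}/((4m)!)^4=e^{O(m)}$. Hence $\|q_l\|\le e^{O(m)}$, and $F_1=F+\sum_l\alpha_lq_l$ is holomorphic with $\|F_1\|\le e^{O(m)}$.

Let $q_0$ be the Taylor polynomial of $F_1$ of degree $Km$. On $|z|\le3\rho$, the function $F-\mathcal Tq=F_1-q_0$ is bounded by $e^{O(m)}(3/4)^{Km}$, with an implied constant independent of $K$. By (6), we can fix $K\ge17$ so that
$$F\equiv\mathcal Tq+\widetilde F,\qquad\|q\|\le e^{O(m)},\qquad\|\widetilde F\|\le\tfrac12.$$

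Repeat this with $\widetilde F$ and sum the geometric series. The residuals tend to zero on the unit disc, so we obtain $q\in\mathcal Q$ with $\mathcal Tq\equiv F$ and $\|q\|\le e^{O(m)}$.

Finally, let $\mathcal RF$ be the solution whose coefficients in the basis $(z/R)^j$ have least Euclidean norm. It depends linearly on $F$, and this norm is equivalent to $\|\cdot\|$ up to a power of $m$. ∎

### 5.2 A symmetric rational model of the tangent

The next approximant reproduces the nearby zeros and poles of $\tan z$ exactly, so its relative error is holomorphic.

**Lemma 4.** *For each integer $M\ge1$ there are a matrix $X(z)=\operatorname{diag}(1-z/w)$ of size $6M$ and a real unit vector $\mathbf e$ with the following properties.*

1. *The index $w$ runs over $\pm w_1,\dots,\pm w_{2M}$ and $2M$ real numbers of larger modulus.*
2. *With $r(z)=\mathbf e^\top X(z)^{-1}\mathbf e$, we have $\tan z=z\,r(z)\phi(z)$, where $\phi$ is holomorphic on $|z|\le\pi M$ and satisfies $|\phi(z)-1|\le2\big(|z|/(2\pi M)\big)^{4M}$ there.*
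3. *For $j\le M$, the entries of $\mathbf e$ at $\pm w_j$ are at least $1/(2w_j)$.*

*Proof.* Split the product
$$\frac{\tan z}z=\prod_{j\ge1}\frac{1-z^2/(j\pi)^2}{1-z^2/w_j^2}=f_{\le}(z)f_>(z)$$
into the factors with $j\le2M$ and those with $j>2M$. In the variable $z^2$, the poles and zeros of each partial product of $f_>$ interlace, beginning with a pole. Its partial fraction coefficients are therefore positive. Passing to a weak limit gives
$$f_>(z)=\int\frac{d\nu(x)}{1-z^2x}$$
for a probability measure $\nu$ on $[0,w_{2M+1}^{-2}]$. The support of $\nu$ is infinite, because $f_>$ is not rational.

Replace $\nu$ by its $M$-point Gaussian quadrature and call the resulting function $\tilde f$. The quadrature has positive weights and nodes in $(0,w_{2M+1}^{-2})$, and it matches the moments of order below $2M$. For $|z|\le\pi M$, geometric series give
$$|\tilde f|\ge\tfrac23,\qquad|f_>-\tilde f|\le\tfrac43\big(|z|/(2\pi M)\big)^{4M}.$$
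So $r=f_\le\tilde f$ and $\phi=f_>/\tilde f$ satisfy the identity and the bound in property 2.

In the variable $z^2$, the function $r$ has $3M$ poles and $3M-1$ zeros, which again interlace. Hence $r=\sum_{j=1}^{3M}\beta_j/(1-z^2/\tilde w_j^2)$, with $\beta_j>0$, $\sum_j\beta_j=1$, and $\tilde w_j=w_j$ for $j\le2M$. Give $\mathbf e$ the entry $\sqrt{\beta_j/2}$ at both $\pm\tilde w_j$. For $j\le M$, comparing residues with $\tan z$ gives $\beta_j=2/(w_j^2\phi(w_j))$, which proves property 3. ∎

### 5.3 Selecting an arbitrary set of frequencies

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $J\ge1$ and every finite nonempty $D\subset[0,2]$, there are real symmetric weights $\Omega_b,W_b$ of size $c\le C\sqrt{|D|}$ that select $D$.*

*Proof.* **Reduction to a pencil.** Let $D'=D/2^{J+2}$, and let $t_1,\dots,t_k$ be its nonzero points. We use the notation of Section 5.1 for these points. It suffices to find Hermitian matrices $P_0,\dots,P_3$ of size $O(m)$ such that
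$$P(s,z)=P_0+zP_1+sP_2+szP_3,$$
evaluated at $s=\tan^2z$, is positive semidefinite on $[0,\frac14]$ and singular exactly on $D'$.

Indeed, identifying $\mathbb C$ with $\mathbb R^2$ makes the $P_i$ real symmetric and doubles their size. Put $W_1=P_3/2^{J+2}$ and $\Omega_1=P_2+W_1$. For $b\ne1$, put $W_b=P_1/2^{J+2}$ and $\Omega_b=P_0+W_b$. Since $g_1=\sin z$, we get $S=\cos^2z\,P(\tan^2z,z)$, and these weights select $D$.

Let $T\ge\max(8,K)$ be an integer to be fixed below, and set
$$M=Tm,\qquad\theta=T^{-M}.$$
Take $X,\mathbf e,r,\phi$ from Lemma 4. No implied constant below depends on $T$. Hence $e^{O(M)}\theta$ is smaller than any given $e^{-O(M)}$ once $T$ is a large enough absolute constant.

**Positive polynomials that nearly cancel.** For $1\le l\le4m$ let
$$p_l(z)=\prod_{a\in\mathbb Z,\ |a|<M}\frac{(z-a\pi)^2+w_l^2}{M^2}.$$
We have $|p_l|\le e^{O(M)}$ on $|z|\le\pi M$, and
$$p_l(x)\ge e^{-O(M)}\max(1,|x|/M)^{4M-2}\qquad(x\in\mathbb R).\tag{7}$$
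To see (7), note that $w_l\ge1$ and that the $j$-th nearest point $a\pi$ is at distance at least $j-1$ from $x$. So $p_l(x)\ge((2M-2)!/M^{2M-1})^2$, which suffices for $|x|\le2\pi M$. For larger $|x|$, each factor is at least $(x/(2M))^2$.

The zeros of $p_l$ cancel all poles of $\alpha_l$ in $|z|\le\pi M$. By (3), (4) and the maximum principle, $\sum_l\alpha_lp_l$ is bounded by $e^{O(M)}$ on that disc. So is its Taylor polynomial $p_0$ of degree $M$. Since $R/(\pi M)=4/T$,
$$\Big\|p_0-\sum_l\alpha_lp_l\Big\|\le e^{O(M)}\theta.\tag{8}$$

For $q\in\mathcal Q$ and real $x$, polynomial growth gives
$$|q_l(x)|\le\|q\|\max(1,|x|/R)^{Km}\le\|q\|\,e^{KM}\max(1,|x|/M)^M,$$
where we used $T^{Km}\le e^{KM}$. By (7), there is $\eta=e^{-O(M)}$ such that every $q$ in the ball $\mathcal Q_\eta=\{\|q\|\le\eta\}$ satisfies $|q_l|\le p_l/2$ on $\mathbb R$ for $l\ge1$, and $|q_0|\le1$ on $[-\pi M,\pi M]$.

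For $q\in\mathcal Q_\eta$ and $l\ge1$ we can therefore factor
$$p_l+q_l=|h_l|^2\quad\text{on }\mathbb R,$$
where $h_l$ has degree $2M-1$, positive leading coefficient, and all its zeros in the upper half-plane. The polynomial $h_l$ depends continuously on $q$.

**The pencil.** Put
$$Q(z)=\prod_{j\le M}(1-z^2/w_j^2),\qquad\chi=Q/\det X,\qquad\mathbf v=QX^{-1}\mathbf e=\chi\operatorname{adj}(X)\,\mathbf e.$$
On $|z|\le R$, both $\chi$ and $\mathbf v$ are holomorphic, and $|\chi|\le2^{4M}$.

The $2M$ entries $v_w$ with $w=\pm w_1,\dots,\pm w_M$ are multiples of the Lagrange basis polynomials for these equally spaced points. By property 3 of Lemma 4,
$$|v_w(w)|\ge\frac1{2\pi M}\cdot\frac{(M-1)!\,M!}{M^{2M-1}}=e^{-O(M)}.$$
Thus every complex polynomial $h$ of degree below $2M$ equals $\mathbf v^\top\mathbf b(h)$, where $\mathbf b(h)$ has entries $h(w)/v_w(w)$ at these points and zeros elsewhere. Moreover $|\mathbf b(h)|\le e^{O(M)}\max_{[-\pi M,\pi M]}|h|$.

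For $q\in\mathcal Q_\eta$, let $E$ be the symmetric part of $\theta\,\mathbf b(1)\,\mathbf b(p_0+q_0)^\top$. Let $U$ be the matrix with columns $\mathbf u_l=\sqrt\theta\,\mathbf b(h_l)$. For $\delta\ge0$ define
$$P(s,z)=\begin{pmatrix}(s+\delta)X(z)&z\,\mathbf e\mathbf e^\top&0\\ z\,\mathbf e\mathbf e^\top&X(z)+E&U\\ 0&U^*&\operatorname{diag}(s+\tanh^2w_l)\end{pmatrix}.$$
This pencil has the required form, and its size is $12M+4m$. It remains to choose $q$ and $\delta$.

Write $\Delta(z)=E-\sum_l\alpha_l(z)\mathbf u_l\mathbf u_l^*$ and $Y=X+\Delta$. On $\mathcal K$ the operator norm of $\Delta$ is at most $e^{O(M)}\theta$, which is below $\frac14$ for large $T$. By construction,
$$\mathbf v^\top\Delta\mathbf v=\theta\Big(\mathcal Tq+p_0-\sum_l\alpha_lp_l\Big).\tag{9}$$
The matrix $Y$ is invertible for $|z|\le\frac12$, and both $X$ and $Y$ are positive definite on $[0,\frac14]$.

Let $z\in[0,\frac14]$ and $s=\tan^2z$, and suppose $s+\delta>0$. The first and third diagonal blocks of $P$ are then positive definite. Eliminating them leaves the Schur complement $Y-\frac{z^2r}{s+\delta}\mathbf e\mathbf e^\top$. Hence $P$ is positive definite when
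$$\psi(z)=\tan^2z+\delta-z^2r\,\mathbf e^\top Y^{-1}\mathbf e$$
is positive, and it is positive semidefinite and singular when $\psi(z)=0$. In the remaining case $z=\delta=0$, it is also positive semidefinite and singular.

Using $\tan z=zr\phi$, we can write $\psi=\delta+z^2\gamma_q\Phi_q$, where
$$\gamma_q=\frac r{Q\chi\det Y},\qquad\Phi_q=Q\chi\det\begin{pmatrix}r\phi^2&\mathbf e^\top\\ \mathbf e&Y\end{pmatrix}.$$
The function $\gamma_q$ is holomorphic on $|z|\le\frac12$ and positive on $[0,\frac14]$.

**Linearization.** Each $\alpha_l$ multiplies a matrix of rank one, so the determinant in $\Phi_q$ is affine in each $\alpha_l$. Different $\alpha_l$ have different poles, and $Qr=\mathbf e^\top\mathbf v$ is holomorphic. The determinant is real for real $z$. Therefore $\Phi_q\in\mathcal F$.

From $X^{-1}-Y^{-1}=X^{-1}\Delta Y^{-1}$ we obtain
$$\Phi_q=\chi\,\mathbf v^\top\Delta\operatorname{adj}(Y)\,\mathbf e+\chi\,(\mathbf e^\top\mathbf v)(\phi^2-1)\det Y.\tag{10}$$
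Let $|z|\le R$, and let $\Delta'$ be any matrix of operator norm at most $1$. Hadamard's inequality bounds every minor of $X+\Delta'$ by
$$\prod_w\Big(2+\frac R{|w|}\Big)\le3^{4M}\prod_{j\le M}\Big(\frac{3M}j\Big)^2=e^{O(M)}.$$
Thus $|\mathbf v|$ and $|\det Y|$ are at most $e^{O(M)}$ on $\mathcal K$. The Schwarz lemma, applied along the complex line through $\Delta$, shows that $\operatorname{adj}Y-\operatorname{adj}X$ has norm at most $e^{O(M)}\theta$ there. Lemma 4 gives $\|\phi^2-1\|\le e^{O(M)}\theta^4$.

By (10), it follows that $\|\Phi_q-\mathbf v^\top\Delta\mathbf v\|\le e^{O(M)}\theta^2$. With (8) and (9), this gives
$$\Phi_q=\theta\big(\mathcal Tq+\mathcal N(q)\big),\qquad\|\mathcal N(q)\|\le e^{O(M)}\theta,\tag{11}$$
where $\mathcal N:\mathcal Q_\eta\to\mathcal F$ is continuous.

**A fixed point.** Let $\Theta(z)=\prod_i\big((z-t_i)/(2R)\big)^2$, so that $\|\Theta\|\le1$. Let $\ell_q$ be the Hermite interpolation polynomial of degree below $2k$ for which $1-z^2\gamma_q\ell_q$ vanishes to second order at each $t_i$. If $k=0$, take $\ell_q=0$. The function
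$$G_q=(1-z^2\gamma_q\ell_q)/\Theta$$
is holomorphic on $|z|\le\frac12$, jointly continuous in $(q,z)$, and satisfies $G_q(0)=1/\Theta(0)>0$.

If $0\in D$, take $\delta=0$. Otherwise, use compactness to choose $\delta>0$ so small that
$$\delta\|\ell_q\|\le\theta^2,\qquad\delta G_q+\tfrac12\theta^2z^2\gamma_q>0\qquad\text{for all }q\in\mathcal Q_\eta,\ z\in[0,\tfrac14].\tag{12}$$

By Lemma 3 and (11), the continuous map
$$q\longmapsto\mathcal R\big(\theta\Theta-\mathcal N(q)-\delta\ell_q/\theta\big)$$
sends $\mathcal Q_\eta$ into a ball about the origin of radius $e^{O(M)}\theta$. We now fix $T$, an absolute constant, so that this radius is at most $\eta$. Brouwer's theorem gives a fixed point $q$, and $\|q\|\le e^{O(M)}\theta$. For this $q$, the function $F=\Phi_q+\delta\ell_q-\theta^2\Theta$ satisfies
$$F\equiv0,\qquad\|F\|\le e^{O(M)}\theta^2.$$

**No further zeros.** Let $A(z)=\prod\big((z-\omega)/R\big)$, where $\omega$ runs over the lattice points in $|z|<R$. There are $16\pi m^2+O(m)$ factors, so $|A|\le e^{O(m^2)}$ on $|z|=R$. For $z\in[0,\frac14]$, the $j$-th nearest lattice point is at distance at least a constant times $\sqrt j$. Hence $|A|\ge e^{-O(m^2)}$ on $[0,\frac14]$.

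The function $FA/Z$ is holomorphic on $|z|\le R$. We have $|Z|\ge(R/2)^N$ on the boundary circle and $|Z|\le(2R)^{2k}\Theta$ on $[0,\frac14]$. The maximum principle therefore gives
$$|F|\le e^{O(M)+O(m^2)}R^{2k-N}\,\theta^2\Theta\le\tfrac12\theta^2\Theta\qquad\text{on }[0,\tfrac14].$$
The last inequality holds for large $m_0$, because $N-2k\ge m^2$, $R=4\pi m$, and $T$ is already fixed.

Substituting the definition of $F$, we find
$$\psi=\Theta\cdot\Big[\delta G_q+z^2\gamma_q\big(\theta^2+F/\Theta\big)\Big].$$
If $\delta>0$, the bracket is positive on $[0,\frac14]$ by (12). If $\delta=0$, it is positive on $(0,\frac14]$. In both cases $P(\tan^2z,z)$ is positive semidefinite on $[0,\frac14]$ and singular exactly on $D'$. The width is $c=2(12T+4)m=O(\sqrt{|D|})$. ∎

**Remark 3.** On any graph with $n$ nodes, Theorem 3 realizes every nonempty subset of the spectrum as a dominant set using $O(\sqrt n)$ channels. Scaling the weights does not change the selected set, so this holds for any stepsize. If the spectrum is simple and $J$ is fixed, removing just one frequency requires $\Omega(\sqrt n)$ channels by Proposition 1. With framelet convolution or commuting weights it requires $\Omega(n)$.

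## 6 The influence of the filter and of the depth

The proof of Theorem 3 uses two properties of the Haar filter. The zeros and poles of $\tan z$ are real and interlace, while the solutions of $\tan^2z=-\tanh^2w_l$ are all nonreal. Other filters give the same number of parameters but no gain. Two examples are the polynomial approximations used in fast framelet transforms [5] and the sigmoid quasi-framelets of [17].

**Proposition 2.** *Suppose the generalized energy, with arbitrary symmetric weights and one of the following filter banks, selects a finite set $D$.*

1. *If the $g_b$ are polynomials of degree at most $p$, then $|D|\le(2p+1)c$.*
2. *If there are two bands, with $g_1^2=1/(1+e^{-\kappa(\lambda-\lambda_0)})$ and $g_0^2=1-g_1^2$ for some $\kappa>0$ and $\lambda_0\in\mathbb R$, then $|D|\le C_{\kappa,\lambda_0}\,c$.*

*Proof.* Let $\mu_0=\min_{[0,2]}\mu$. In case 1, $\det(S-\mu_0I)$ is a nonzero polynomial of degree at most $(2p+1)c$.

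In case 2, put $x=g_1^2$ and $a=\lambda$. Then $S-\mu_0I=P(x,a)$, where $P$ is affine in each variable. For $\lambda\in[0,2]$, the symmetric pencil $P(x(\lambda),\cdot)$ is positive semidefinite at $a=\lambda$. After adding any positive multiple of $I$ it is definite there, so its determinant has only real roots. By Hurwitz's theorem, $\det P(x(\lambda),\cdot)$ is zero or has only real roots. Since $x$ has period $2\pi i/\kappa$, Lemma 2 applies with $\Gamma=[0,2]+2\pi i/\kappa$. ∎

With the Haar filter, saving width has a cost in depth.

**Proposition 3.** *For the Haar filter with $J$ scales, let $k=|D_{\mathcal G}|$, and let $\Sigma$ be the maximum operator norm of $S-\mu_*I$ on $[0,2]$. Then*
$$\mu(\lambda)-\mu_*\le\Sigma\,(C_J\,c/k)^{k/c}\qquad\text{for all }\lambda\in\operatorname{spec}\mathcal G.$$

*Proof.* For $k<4c$ this is trivial if $C_J\ge4$, so let $r=k/c\ge4$. The entries of $S-\mu_*I$ lie in a fixed finite-dimensional space of entire functions of exponential type. Its norm on $|\lambda|=r$ is therefore at most $\Sigma e^{Cr}$, where $C$ depends only on $J$.

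Apply the maximum principle to $f(\lambda)/\prod_{\lambda'\in D_{\mathcal G}}(\lambda-\lambda')$, with $f$ as in (1). On $[0,2]$ this gives
$$|f|\le\Sigma^ce^{Ccr}(4/r)^k=\Sigma^c(4e^Cc/k)^k.$$
On $\operatorname{spec}\mathcal G$ the matrix $S-\mu_*I$ is positive semidefinite, so its smallest eigenvalue is at most $f^{1/c}$. ∎

**Remark 4.** Relative to the dominant modes, the slowest mode at frequency $\lambda$ decays like $e^{-t(\mu(\lambda)-\mu_*)}$. At the optimal width $c=O(\sqrt k)$, damping it by a constant factor takes time at least $\Sigma^{-1}\exp\big(\Omega(\sqrt k\log k)\big)$. This applies to every choice of weights, including those of Theorem 3.

## 7 Concluding remarks

We have determined, up to constants, the width at which a Haar framelet gradient flow can keep $k$ prescribed frequencies. It is $\sqrt k$ for the generalized energy, whereas framelet convolution needs at least order $k$. This gives a quantitative form to the flexibility proposed in [7]. The gain requires both free matrices $\Omega_b$ and weights without a common eigenbasis, so an analysis that decouples the channels cannot detect it.

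These are results on the expressive power of the linear dynamics. The constant in Theorem 3 is large, the weights come from a fixed-point theorem, and we make no claim that training finds them. It remains open to determine the optimal constant and the exact trade-off between width and depth that Proposition 3 bounds from one side.
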